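# Singular-Value Doublets and Limits of Random-Matrix Universality in Open Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular values of nonintegrable Lindbladians are expected to obey the random-matrix statistics of their symmetry class. We prove that this expectation fails in an explicit part of the spectrum, whether or not the system is integrable. There the singular values form doublets that are exponentially narrower than the mean level spacing, although no symmetry need enforce a degeneracy. For a fixed number of spins of size $S\to\infty$ with polynomial Hamiltonian and jump operators, this holds for all singular values exceeding the norm of the Hermitian part by $\epsilon S$. The threshold is sharp. If the classical Hamiltonian is not constant, the paired fraction of the spectrum approaches one as the dissipation is weakened. For long nearest-neighbor chains of length $L$ with bounded couplings, it holds above $\epsilon L$, under boundary dissipation of any fixed strength or sufficiently weak size-independent bulk dissipation. It also holds almost surely above $2.6L$ in the dephased Ising chain of Kawabata, Xiao, Ohtsuki, and Shindou, at their couplings and for large $L$. In the chains, the affected levels are a vanishing fraction of the spectrum.

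## I. Introduction

Level statistics are a standard test of quantum chaos. For open systems, the test can be applied either to the complex eigenvalues of the generator or to its singular values. Kawabata, Xiao, Ohtsuki, and Shindou [1] classified the singular-value statistics of random matrices in the 38 non-Hermitian symmetry classes, and proposed that nonintegrable open systems follow this classification. They supported the proposal numerically with dissipative Ising chains of seven sites. One advantage they emphasized concerns time-reversal symmetry, which every Lindbladian possesses because it preserves Hermiticity. This symmetry affects eigenvalues only near the real axis, but it should govern the correlations of singular values everywhere.

Singular values have since been used to study many-body localization [2], damped spin chains [3], and the edge of the Lindbladian spectrum at the steady state [4]. Numerical studies have also found that they can disagree with eigenvalue diagnostics, and can make integrable models look chaotic [5, 6]. We know of no proof that they deviate from the predicted statistics for generic local Lindbladians.

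In this work, we give such a proof. Write the traceless Lindbladian as $X+\mathrm iY$ with Hermitian $X$ and $Y$, so that $Y$ measures oscillation frequency. A singular vector whose singular value is well above $\|X\|$ must be concentrated at large positive or large negative frequencies. Local dissipation changes the frequency in small steps, so these two regions are connected only by tunneling. Time-reversal symmetry exchanges them, and the singular values form doublets.

We turn this picture into a bound valid for every real matrix. We then show that the splitting lies far below the level spacing in the three settings of Table I. Half of the unfolded spacings in the paired range therefore tend to zero, contrary to the predicted laws. The dissipation rate is held fixed as the system grows, and no genericity or integrability assumption is made.

**Table I.** Singular-value doublets. $N$ is the number of singular values in the paired range, $\epsilon,b>0$ are arbitrary, and $S$ and $L$ are large.

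| System | Dissipation | Paired range | Splitting | $N$ |
|---|---|---|---|---|
| $n$ spins of size $S$ (Theorem 2) | any fixed strength | $s\ge\lVert X\rVert+\epsilon S$ | $\le e^{-cS}$ | $\le(2S+1)^{2n}$ |
| Chain of $d$-level systems (Theorem 3) | boundary, or bulk below a constant $\gamma_0$ | $s\ge\epsilon L$ | $\le e^{-bL}$ | $\le d^{2L}$ |
| Ising chain of Ref. [1] (Theorem 4) | dephasing, $\gamma=0.75$ | $s\ge2.6L$ | $\le e^{-0.7L}$ | $\le e^{0.66L}$ |

Tunneling between time-reversed partners is familiar in closed systems. It produces the Shnirelman peak [7] and the doublets that Gutkin found in billiards of constant width [8]. Its many-body counterpart is spontaneous symmetry breaking [9]. Bounds on tunneling that beat the many-body level spacing were used for specially constructed Hamiltonians in Ref. [10]. The new point here is that Lindbladians supply the barrier automatically, even in one dimension. Our proof adapts the exponential weights of Combes, Thomas, and Agmon [11] and uses imaginary-time locality [12, 13].

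Section II fixes the setting. Section III proves the general bound and derives its statistical consequences. Section IV treats the three families of Lindbladians, and Sec. V discusses what remains open. Appendix A contains the estimates for the Ising chain. Appendix B shows that the threshold and the tunneling exponent are sharp.

## II. Symmetry of Lindbladians

We consider

$$
\mathcal L(\rho)=-\mathrm i[H,\rho]+\sum_\mu\Big(L_\mu\rho L_\mu^\dagger-\tfrac12\{L_\mu^\dagger L_\mu,\rho\}\Big)
$$

as an operator on the doubled Hilbert space with the Hilbert–Schmidt inner product. As in Ref. [1], we study its traceless part

$$
A=\mathcal L-\frac{\operatorname{tr}\mathcal L}{\operatorname{tr}I}\,I .
$$

The operator $A$ commutes with modular conjugation $\rho\mapsto\rho^\dagger$. It is therefore a real matrix in any orthonormal basis of Hermitian operators.

Without further symmetry, $A$ belongs to class AI, and Ref. [1] predicts the spacing statistics of the Gaussian orthogonal ensemble (GOE). The dephased Ising chain also has a transposition symmetry and belongs to class BDI$^\dagger$, where the prediction is a superposition of two independent GOE spectra. Neither class enforces a degeneracy, and neither spacing law has an atom at zero.

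For a real $D\times D$ matrix $A$, we put

$$
X=\frac{A+A^\dagger}{2},\qquad Y=\frac{A-A^\dagger}{2\mathrm i}.
$$

Both are Hermitian, and $Y^T=-Y$. We order the singular values as $s_1\ge\dots\ge s_D$ and set $s_{D+1}=0$. All matrix norms are operator norms.

**Definition.** $A$ is *$\delta$-paired above $s$* if $s_k-s_{k+1}\le\delta$ for every odd $k$ with $s_k\ge s$.

## III. Singular-value doublets of non-Hermitian matrices

### A. Pairing bound

For $\tau>0$, define $X_{\rm c}$ and $X_{\rm s}$ by

$$
e^{\pm\tau Y}Xe^{\mp\tau Y}=X_{\rm c}\pm X_{\rm s}.
$$

Thus $X_{\rm c}=\cosh(\tau\,\mathrm{ad}_Y)X$ is Hermitian and $X_{\rm s}=\sinh(\tau\,\mathrm{ad}_Y)X$ is anti-Hermitian, where $\mathrm{ad}_Y=[Y,\cdot\,]$. Their norms measure how strongly $X$ connects distant frequencies.

**Theorem 1.** *Let $A$ be a real square matrix and let $\tau,y>0$. Define $s_*>0$ and $\eta$ by*

$$
s_*^2=y^2+\|X_{\rm c}\|^2+\|[Y,X_{\rm c}]\|+\tau^{-2},\qquad
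\eta=4\tau^2\|Y\|^2e^{-2\tau y}. \tag{1}
$$

*If $\eta\,(1+\tau^2\|X_{\rm s}\|^2)\le1/2$, then $A$ is $\delta$-paired above $s_*+1/\tau$, with*

$$
\delta=2\eta\,\|X_{\rm s}\|. \tag{2}
$$

### B. Hermitization

We prove Theorem 1 using the real symmetric matrix

$$
\tilde A=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}=\sigma_x\otimes X-\sigma_y\otimes Y,
$$

whose eigenvalues are $\pm s_k$. Functions of $Y$ act on the second tensor factor. Let $P$ be the spectral projection of $\tilde A$ onto $[s_*,\infty)$. If $P=0$, there is nothing to prove.

*Step 1: the singular vectors avoid zero frequency.* We show that

$$
\|\operatorname{sech}(\tau Y)P\|^2\le\eta. \tag{3}
$$

Put $w=\sqrt{\cosh(2\tau Y)}$ and $V_\pm=e^{\pm\tau Y}w^{-1}/\sqrt2$, so that $V_+^2+V_-^2=1$. Inserting the definition of $X_{\rm c}$ gives

$$
X_w:=\tfrac12\big(w^{-1}Xw+wXw^{-1}\big)=V_+X_{\rm c}V_++V_-X_{\rm c}V_- .
$$

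The map $O\mapsto\sum_\pm V_\pm OV_\pm$ does not increase norms, and it commutes with $\mathrm{ad}_Y$. Hence $\|X_w\|\le\|X_{\rm c}\|$ and $\|[Y,X_w]\|\le\|[Y,X_{\rm c}]\|$. The Hermitian part of $w^{-1}\tilde Aw$ is $R=\sigma_x\otimes X_w-\sigma_y\otimes Y$, and

$$
R^2=Y^2+X_w^2-\mathrm i\sigma_z\otimes[X_w,Y]\le Y^2+s_*^2-y^2-\tau^{-2}. \tag{4}
$$

Let $\lambda$ be the largest eigenvalue of $Pw^{-2}P$, with unit eigenvector $\psi=P\psi$. Put $\phi=w^{-1}\psi$, so that $\|\phi\|^2=\lambda$. Since $\tilde A\psi$ lies in the range of $P$,

$$
\langle\phi,R\phi\rangle=\operatorname{Re}\langle w^{-2}\psi,\tilde A\psi\rangle=\lambda\langle\psi,\tilde A\psi\rangle\ge s_*\|\phi\|^2 .
$$

The Cauchy–Schwarz inequality gives $\langle\phi,R^2\phi\rangle\ge s_*^2\|\phi\|^2$. Comparing with Eq. (4), we find

$$
\tau^{-2}\lambda\le\langle\phi,(Y^2-y^2)\phi\rangle
=\Big\langle\psi,\frac{Y^2-y^2}{\cosh(2\tau Y)}\psi\Big\rangle\le2\|Y\|^2e^{-2\tau y}.
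$$

The last step holds because only frequencies of modulus above $y$ contribute positively. Thus $\lambda\le\eta/2$. Since $\operatorname{sech}^2(\tau Y)\le2w^{-2}$, Eq. (3) follows.

*Step 2: the sign of the frequency is almost conserved.* Let $G=\tanh(\tau Y)$. Apply the identity $\tanh p-\tanh q=\sinh(p-q)/(\cosh p\cosh q)$ in an eigenbasis of $Y$. This gives

$$
[G,\tilde A]=\sigma_x\otimes\operatorname{sech}(\tau Y)\,X_{\rm s}\operatorname{sech}(\tau Y).
$$

By Eq. (3),

$$
\|P[G,\tilde A]P\|\le\eta\|X_{\rm s}\|,\qquad
\|[G,\tilde A]P\|\le\sqrt\eta\,\|X_{\rm s}\|,\qquad
PG^2P\ge(1-\eta)P. \tag{5}
$$

*Step 3: an even number of levels lies above each gap.* Suppose that $s_k\ge s_*+1/\tau$ and $s_k-s_{k+1}>\delta$. We must show that $k$ is even. Let $Q\le P$ project onto the $k$ largest eigenvalues of $\tilde A$.

Let $E$ be a spectral projection of $\tilde A$ onto eigenvalues not exceeding some $e<s_k$. Then

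$$
EGQ=\int_0^\infty \exp(t\tilde A)\,E[G,\tilde A]Q\,\exp(-t\tilde A)\,dt ,
$$

as one checks in an eigenbasis of $\tilde A$. This yields the standard estimate $\|EGQ\|\le\|E[G,\tilde A]Q\|/(s_k-e)$ [14]. We apply it with $(E,e)=(P-Q,s_{k+1})$ and with $(E,e)=(1-P,s_*)$. Equations (2) and (5) give

$$
\|(P-Q)GQ\|\le\tfrac12,\qquad\|(1-P)GQ\|\le\tau\sqrt\eta\,\|X_{\rm s}\|.
$$

For every unit vector $\chi$ in the range of $Q$, it follows that

$$
\|QG\chi\|^2\ge1-\eta-\tfrac14-\eta\tau^2\|X_{\rm s}\|^2\ge\tfrac14 .
$$

Hence $QGQ$ is invertible on this range.

The range has a real orthonormal basis, because $\tilde A$ is real. Moreover $G^T=-G$, because $\tanh$ is odd and $Y^T=-Y$. In that basis, $QGQ$ is an invertible antisymmetric $k\times k$ matrix. Therefore $k$ is even. ∎

### C. Level statistics

Pairing matters for level statistics when $\delta$ is smaller than the level spacing. Suppose that $A$ is $\delta$-paired above $s$ and has $N$ singular values in $[s,\infty)$. The level density averaged over any interval of length at least one in this range is at most $N$. After unfolding by such a density, every second spacing is at most $N\delta$. Consequently:

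> If $N\to\infty$ and $N\delta\to0$, every limiting spacing law in the paired range has an atom of mass at least $1/2$ at zero.

This excludes the laws predicted for classes AI and BDI$^\dagger$, as well as the Poisson law.

There is also a consequence for the ratios $r_k$ of the smaller to the larger of two consecutive spacings. Put $\kappa=\sqrt{N\delta}$. One of the two spacings is at most $\delta=\kappa^2/N$. Thus, for each $1<k<N$, either $r_k\le\kappa$ or both spacings are at most $\kappa/N$. The mean ratio in the paired range therefore tends to zero, unless a positive fraction of the spacings between doublets collapses as well. The values predicted in Ref. [1] are approximately $0.53$ and $0.42$.

## IV. Dissipative quantum systems

### A. Large spins

Take a fixed number $n$ of spins of size $S$, and let $\hat u=(S_j^\alpha/S)_{j,\alpha}$. We use the usual semiclassical scaling

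$$
H=S\,h(\hat u),\qquad L_\mu=\sqrt{\gamma S}\;l_\mu(\hat u).
$$

Here $\gamma>0$ is fixed, $h$ and the finitely many $l_\mu$ are fixed noncommutative polynomials, and $h$ is Hermitian. This family includes coupled tops, both regular and chaotic.

The same polynomials define functions on $\Omega=(\mathbb S^2)^n$. For $u,v\in\Omega$, put

$$
f(u,v)=\sum_\mu\Big[l_\mu(u)l_\mu(v)^*-\tfrac12|l_\mu(u)|^2-\tfrac12|l_\mu(v)|^2\Big],
$$

$$
a(u,v)=-\mathrm i\,[h(u)-h(v)]+\gamma\,[f(u,v)-\langle f\rangle],\qquad x=\max|\operatorname{Re}a|.
$$

Averages and probabilities refer to the uniform measure on $\Omega\times\Omega$. The number $x$ is proportional to $\gamma$ and does not depend on $h$.

**Theorem 2.** *We have $\|X\|/S\to x$ as $S\to\infty$. For every $\epsilon>0$, there is $c>0$ such that $A$ is $e^{-cS}$-paired above $(x+\epsilon)S$ for all large $S$. The number $N$ of singular values in this range satisfies*

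$$
\liminf_{S\to\infty}\frac{N}{(2S+1)^{2n}}\ge\operatorname{Prob}\big(|a|>x+\epsilon\big). \tag{6}
$$

*If $h$ is not constant on $\Omega$ and we choose $\epsilon=\gamma$, the right-hand side tends to one as $\gamma\to0$.*

*Proof.* We use the classical limit of spin operators [15] in the following form. For a fixed polynomial in normalized spin operators, the normalized trace converges to the average of the corresponding function on the product of spheres. The norm converges to the maximum modulus of that function.

On the doubled space, $A/S$ is such a polynomial in $2n$ spins, up to a scalar that tends to zero. Its classical function is $a$. Hence $\|X\|/S\to x$. The moments of $A^\dagger A/S^2$ converge to those of $|a|^2$, which gives Eq. (6).

If $h$ is not constant, then $h(u)\ne h(v)$ almost everywhere, by analyticity. Since $x=O(\gamma)$ and $|a|\ge|h(u)-h(v)|-O(\gamma)$, the last assertion follows.

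It remains to prove pairing. Write $X/S$ and $Y/S$ as sums of monomials of degree at most $k$, each sum having coefficients of total modulus at most $B$. Both $k$ and $B$ can be chosen independently of $S$. Every monomial has norm at most one.

The commutator of monomials of degrees $p$ and $q$ is a sum of at most $pq$ monomials of degree $p+q-1$, with coefficients of modulus $1/S$. By induction, $\mathrm{ad}_Y^mX$ has degree at most $k(m+1)$, and

$$
\|\mathrm{ad}_Y^mX\|\le SB\,(k^2B)^m\,m!\,.
$$

We now sum the series for $X_{\rm c}$ and $X_{\rm s}$. For a sufficiently small fixed $\tau$ and large $S$,

$$
\|X_{\rm c}\|\le(x+\epsilon/3)S,
$$

while $\|X_{\rm s}\|$, $\|[Y,X_{\rm c}]\|$, and $\|Y\|$ are $O(S)$. Take $y=\epsilon S/3$. Then $s_*\le(x+2\epsilon/3)S+O(\sqrt S)$ and $\eta=O(S^2)e^{-2\tau\epsilon S/3}$. Theorem 1 applies and gives the claim with $c=\tau\epsilon/2$. ∎

The dimension grows polynomially in $S$, so $N\delta\to0$. Whenever $\max|a|>x$, a positive fraction of all spacings collapses. For weak dissipation, the doublets fill almost the whole spectrum, and discarding the spectral edges does not remove them.

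Weak dissipation is not necessary. Consider the large-spin version of the dephased Ising chain,

$$
h=-\sum_jJ_ju_j^zu_{j+1}^z-\sum_j(h_xu_j^x+h_zu_j^z),\qquad l_j=u_j^z .
$$

Here $\operatorname{Re}a=\gamma\sum_j[\frac13-\frac12(u_j^z-v_j^z)^2]$, so $x=5\gamma n/3$. When all $u_j^z=1$ and all $v_j^z=-1$, we have $|a|^2=x^2+4n^2h_z^2$. If $h_z\neq0$, a positive fraction of the spectrum is therefore paired for every $\gamma>0$.

### B. Spin chains

In a chain, the level spacing is itself exponentially small, so the tunneling exponent must exceed the entropy. In one dimension, $\tau$ can be taken large enough to achieve this.

Consider an open chain of $L$ sites of dimension $d$. Let $H=\sum_nh_n$, where $h_n$ and the jump operators $L_{n,\mu}$ act on sites $n$ and $n+1$. One-site terms are assigned to an adjacent bond. We assume

$$
\|h_n\|\le g,\qquad\gamma_n:=\sum_\mu\|L_{n,\mu}\|^2\le g, \tag{7}
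$$

and we put $\Gamma=\sum_n\gamma_n$.

**Theorem 3.** *For all $g,\epsilon,b>0$, there are $\gamma_0>0$ and $L_0$ with the following property. For every chain satisfying Eq. (7) with $L\ge L_0$ and $\Gamma\le\gamma_0L$, the matrix $A$ is $e^{-bL}$-paired above $\epsilon L$.*

*Proof.* The dissipator on bond $n$ has norm at most $2\gamma_n$, and so does its normalized trace, which is real. Hence $X=\sum_nX_n$ and $Y=\sum_nY_n$, with bond terms satisfying $\|X_n\|\le4\gamma_n$ and $\|Y_n\|\le4g$.

We bound nested commutators by a standard count [12, 13]. Expand $\mathrm{ad}_Y^mX_n$ over sequences of $m$ bonds. Each term has norm at most $(8g)^m\|X_n\|$. It vanishes unless each bond touches the interval covered by bond $n$ and the preceding bonds.

An interval of $\ell$ sites contains $\ell-1$ bonds, and at most two other bonds extend it by one site. The number of admissible sequences starting from such an interval is therefore at most $c_m(\ell)$, where

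$$
c_0(\ell)=1,\qquad c_{m+1}(\ell)=(\ell-1)c_m(\ell)+2c_m(\ell+1).
$$

Differentiation in $t$ verifies that

$$
\sum_mc_m(\ell)\frac{t^m}{m!}=\exp\big[(\ell-1)t+2(e^t-1)\big].
$$

Let $F(\tau)$ be this function at $\ell=2$ and $t=8g\tau$. For every $\tau>0$, we obtain

$$
\|X_{\rm c}\|,\ \|X_{\rm s}\|\le4\Gamma F(\tau),\qquad\|[Y,X_{\rm c}]\|\le4\Gamma F'(\tau).
$$

Choose

$$
\tau=\frac{2b}{\epsilon},\qquad y=\frac{\epsilon L}{2},\qquad\gamma_0=\frac{\epsilon}{8F(\tau)} .
$$

Then $s_*^2\le\epsilon^2L^2/2+O(L)$ and $\eta=O(L^2)e^{-2bL}$, with constants depending only on $g$, $\epsilon$, and $b$. Theorem 1 gives the claim for large $L$. ∎

For $b>2\log d$, we have $N\delta\le d^{2L}e^{-bL}\to0$. The condition on $\Gamma$ covers bulk dissipation at a small rate independent of $L$. It also covers dissipation of any fixed strength on $o(L)$ sites, and in particular all boundary-driven chains.

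If $W$ is the bandwidth of $H$, then $s_1\ge W-4\Gamma$. When $W$ is proportional to $L$ and $\epsilon$ is small, the paired range therefore covers nearly all of the interval $[0,s_1]$. Both Ising Lindbladians of Ref. [1], with damping and with dephasing, are included when their dissipation rate is small enough.

These doublets are generically not exact. Consider qubit chains with arbitrary $h_n$ and three arbitrary one-site jump operators per site. The discriminant of the characteristic polynomial of $A^\dagger A$ is a polynomial in the real parameters of this family.

To see that it is nonzero, take $H=0$ and jump operators $\sqrt{\gamma_{n\alpha}}\,\sigma_n^\alpha$. Then $A$ is diagonal in the basis of Pauli strings. Its eigenvalues are $\sum_{n,\alpha}\gamma_{n\alpha}e_{n\alpha}$, with signs $e_{n\alpha}=\pm1$ subject to $e_{nx}e_{ny}e_{nz}=1$. No such sign pattern is the negative of another. For rationally independent rates, the eigenvalues thus have distinct moduli.

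Almost every member of the family therefore has simple singular values, while Theorem 3 holds on a nonempty open set of them. The doublets cannot be removed as an exact degeneracy due to an overlooked symmetry.

### C. Dephased Ising chain

The constant $\gamma_0$ above is very small. With model-specific estimates, Theorem 1 also reaches the parameters used in Ref. [1]:

$$
H=-\sum_{n=1}^{L-1}(1+\varepsilon_n)\sigma_n^z\sigma_{n+1}^z-\sum_{n=1}^L(h_x\sigma_n^x+h_z\sigma_n^z),\qquad L_n=\sqrt\gamma\,\sigma_n^z. \tag{8}
$$

Here $h_x=-1.05$, $h_z=0.2$, and $\gamma=0.75$, and the $\varepsilon_n$ are independent and uniform on $[-0.1,0.1]$.

**Theorem 4.** *Almost surely, for all large $L$, the model (8) has $s_1\ge2.71L$ and is $e^{-0.7L}$-paired above $2.6L$. The number $N$ of singular values in this range satisfies*

$$
4^{\lfloor L/100\rfloor}\le N\le e^{0.66L}.
$$

The proof is given in Appendix A. Since $N\delta\le e^{-0.04L}$, the spacing law of class BDI$^\dagger$ fails in a window of extensive width that contains exponentially many levels.

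## V. Discussions

The symmetry class of a local Lindbladian does not by itself determine its singular-value statistics. In the regimes of Table I, the sign of the frequency is almost conserved, as Eq. (5) expresses. Modular conjugation reverses this sign, and so it pairs the levels instead of producing GOE repulsion. Any general form of the proposal of Ref. [1] must exclude these regimes or account for the doublets.

Our results leave the random-matrix classification of Ref. [1] intact. They are asymptotic and do not conflict with its data for seven sites. In a chain, $\operatorname{tr}A^\dagger A/\operatorname{tr}I=O(L)$, so most singular values are $O(\sqrt L)$. Theorems 3 and 4 say nothing about those. They concern extensive singular values, the analogs of states at finite temperature. Only for large spins do we prove a failure in a positive fraction of the spectrum. We have also not treated the damped Ising chain at $\gamma=0.75$.

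Two questions remain open. First, by analogy with Ref. [8], we expect the doublet centers of a chaotic Lindbladian to follow the Gaussian unitary ensemble, but we have not proved this. Second, Theorem 3 uses the finiteness of $F(\tau)$ for every $\tau$, which is special to one dimension. In higher dimensions, the competition between tunneling and entropy may produce a transition at a nonzero singular value per site even for very weak dissipation.

## Appendix A: Estimates for the dephased Ising chain

We prove Theorem 4. In the product basis of the doubled space,

$$
X=\gamma\sum_n\sigma_n^z\otimes\sigma_n^z,\qquad Y=I\otimes H-H\otimes I .
$$

### 1. Splitting

Write $O(t)=e^{tH}Oe^{-tH}$, and put

$$
\zeta(t)=\max_n\|\sigma_n^z(t)\|,\qquad\xi(t)=\max_n\|\sigma_n^x(t)\| .
$$

Taking adjoints shows that both functions are even. We have $[H,\sigma_n^z]=-2h_x\sigma_n^x\sigma_n^z$. The commutator $[H,\sigma_n^x]$ involves one longitudinal field and at most two bonds, each of strength at most $1.1$. For $t\ge0$, this gives

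$$
\zeta(t)\le1+\int_0^t2.1\,\xi\zeta\,dt',\qquad
\xi(t)\le1+\int_0^t(4.4\zeta^2+0.4\zeta)\,\xi\,dt' .
$$

The integrands increase in both arguments. Hence $\zeta$ and $\xi$ are bounded by the solutions $\bar\zeta$ and $\bar\xi$ of the corresponding equalities, as long as these exist.

Dividing the two differential equations and integrating gives $2.1\bar\xi=2.2\bar\zeta^2+0.4\bar\zeta-0.5$. Therefore

$$
\bar\zeta'=\bar\zeta\,(2.2\bar\zeta^2+0.4\bar\zeta-0.5)\le\bar\zeta\,(2.4\bar\zeta^2-0.3).
$$

This implies $\bar\zeta(t)^{-2}\ge8-7e^{0.6t}$. At $\tau=0.16$, the right-hand side exceeds $0.2946$. The solutions thus exist up to this time, and $\zeta(\tau)^2<3.4$.

The operator

$$
Z=e^{\tau Y}(\sigma_n^z\otimes\sigma_n^z)e^{-\tau Y}=\sigma_n^z(-\tau)\otimes\sigma_n^z(\tau)
$$

satisfies $Z^2=1$ and $\|Z\|\le3.4$. Hence $ZZ^\dagger=(Z^\dagger Z)^{-1}$, and

$$
(Z+Z^\dagger)^2=2+Z^\dagger Z+(Z^\dagger Z)^{-1}\le(3.4+3.4^{-1})^2 .
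$$

Summing over sites, we obtain

$$
\|X_{\rm c}\|\le\tfrac12(3.4+3.4^{-1})\,\gamma L<1.39L,\qquad\|X_{\rm s}\|\le3.4\,\gamma L .
$$

The commutator $[Y,X]$ is a sum of $2L$ terms, each a bounded multiple of a product of three operators $\sigma^x$ or $\sigma^z$. Since $\zeta(\tau)$ and $\xi(\tau)$ are bounded, $\|[Y,X_{\rm c}]\|=O(L)$.

Take $y=2.19L$. Then $2.19^2+1.39^2<2.6^2$ and $2\tau y=0.7008L$. Theorem 1 shows that $A$ is $e^{-0.7L}$-paired above $2.6L$ for large $L$, for every disorder realization.

### 2. Upper bound on the number of levels

We have

$$
A^\dagger A=X^2+Y^2+\mathrm i[X,Y]\le Y^2+(0.75L)^2+O(L),
$$

and $2.6^2-0.75^2>2.48^2$. By the min-max principle, for large $L$ the number $N$ is at most the number of eigenvalues of $Y$ with modulus at least $2.48L$. The spectrum of $Y$ is symmetric. With $\beta=0.7$, it follows that

$$
N\le2e^{-2.48\beta L}\operatorname{tr}e^{-\beta H}\operatorname{tr}e^{\beta H}.
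$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}e^Ue^V$ for Hermitian $U$ and $V$ [16]. It bounds each trace by $\cosh(\beta h_x)^L$ times a classical Ising partition function.

We average the product of these two partition functions over the disorder. Each $\varepsilon_n$ appears with coefficient $0$ or $\pm2\beta$. It thus costs a factor of at most $\cosh(0.14)<1.01$ relative to the clean chains.

The largest transfer-matrix eigenvalues of the clean chains are

$$
\lambda_\pm=e^{\pm0.7}\cosh0.14+\sqrt{e^{\pm1.4}\sinh^20.14+e^{\mp1.4}} .
$$

They satisfy $\lambda_+<2.61$ and $\lambda_-<2.52$. Also $\cosh(\beta h_x)<1.283$. Hence, for a constant $C$,

$$
\mathbb E\,N\le C\,\big(e^{-1.736}\times1.283^2\times1.01\times2.61\times2.52\big)^L\le Ce^{0.657L}.
$$

Markov's inequality and the Borel–Cantelli lemma give $N\le e^{0.66L}$ for all large $L$, almost surely.

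### 3. Lower bound on the number of levels

Almost surely, the mean of the $\varepsilon_n$ tends to zero. The mixed product state with Bloch vectors $(-0.47,0,0.88)$ then has energy $-1.4439L+o(L)$. The one with Bloch vectors $(0.52,0,(-1)^n0.85)$ has energy $1.2685L+o(L)$. Since $\|Y\|$ is the bandwidth of $H$, we get $s_1\ge\|Y\|\ge2.71L$ for large $L$.

Now remove from $Y$ all terms that touch the first $\ell=\lfloor L/100\rfloor$ sites. Their total norm is at most $4.7\ell$. By the same trial states, the remaining operator has an eigenvalue of at least $2.71(L-\ell)$. Its multiplicity is at least $4^\ell$, because the operator acts trivially on the removed sites. Every unit vector $\psi$ in this eigenspace satisfies

$$
\|A\psi\|\ge\langle\psi,Y\psi\rangle\ge2.71(L-\ell)-4.7\ell>2.6L .
$$

The min-max principle gives $N\ge4^\ell$. ∎

## Appendix B: Sharpness

Both examples consist of one spin with $H=S^z$. The superoperators $M_\alpha=[S^\alpha,\cdot\,]$ are angular momenta on the doubled space. This space contains each rank $\ell=0,\dots,2S$ once, with weights $m=-\ell,\dots,\ell$.

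### 1. Threshold

Take integer $S$ and the three jump operators $\sqrt{2/S}\,S^\alpha$. This model satisfies the assumptions of Theorem 2 with $x=2$. The matrix $A$ is normal, with eigenvalues

$$
-\mathrm im-\frac{\ell(\ell+1)-2S(S+1)}{S}.
$$

The singular values with $m\ne0$ occur in equal pairs. Among those with $m=0$, the largest is $2S+2=\|X\|$, attained only at $\ell=0$. Hence the number $k$ of singular values that are at least $\|X\|$ is odd.

All the numbers $S^2s_j^2$ are integers, and $s_1\le5S$. Therefore $s_k-s_{k+1}\ge1/(10S^3)$. Exponential pairing fails at $\|X\|$ itself, so $x$ cannot be replaced by a smaller number in Theorem 2.

### 2. Tunneling exponent

Fix $S$ with $\ell=2S$ odd, take the single jump operator $\sqrt{2\gamma}\,S^x$, and let $\gamma\to0$. Then $Y=-M_z$, and $X$ is the traceless part of $-\gamma M_x^2$. We show that

$$
s_1-s_2=C\gamma^\ell\,(1+o(1))\qquad\text{with } C>0. \tag{B1}
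$$

At $\gamma=0$, the largest eigenvalue of $\tilde A=\sigma_y\otimes M_z$ is $\ell$. Its eigenspace is spanned by the two states $(\sigma_y,m)=(1,\ell)$ and $(-1,-\ell)$.

Eliminate all other states by a Schur complement. This gives a $2\times2$ effective matrix, analytic in $\gamma$ and in the spectral parameter $E$ near $\ell$, and Hermitian for real $E$. Its diagonal entries share a common value $p(E)$, since time reversal exchanges the two states. Also $p'(E)=O(\gamma^2)$.

The perturbation $\sigma_x\otimes X$ reverses $\sigma_y$ and changes $m$ by $0$ or $\pm2$. At least $\ell$ steps are needed to join the two states. Because $\ell$ is odd, exactly one path of that length exists. Its matrix elements are nonzero, and its intermediate energies $(-1)^j(\ell-2j)$, for $0<j<\ell$, differ from $\ell$.

For $E=\ell+O(\gamma)$, the off-diagonal entry is therefore $q(E)=c\gamma^\ell(1+O(\gamma))$ with $c\ne0$. The two eigenvalues solve $E=p(E)\pm|q(E)|$. This proves Eq. (B1) with $C=2|c|$.

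To compare with Theorem 1, choose $\tau$ by $\gamma e^{2\tau}=\tau^{-2}$, and put $y=\ell-2/\tau$. Then $\|X_{\rm c}\|$, $\|X_{\rm s}\|$, and $\|[Y,X_{\rm c}]\|$ are $O(\tau^{-2})$. For small $\gamma$, we have $s_*+1/\tau\le\ell\le s_1$, and the theorem gives

$$
s_1-s_2=O\big((\gamma\log^2\gamma)^\ell\big).
$$

This matches Eq. (B1) up to logarithmic factors. In particular, the coefficient $2$ in the exponent $2\tau y$ of Eq. (1) cannot be increased.
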